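# Noisy Sequential Group Testing on an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—In graph-constrained group testing, at most $d\le n/2$ of the $n$ vertices of a connected graph $G$ are defective, and every pool must induce a connected subgraph. Karbasi and Zadimoghaddam gave an adaptive 2-approximation for noiseless tests and left noise as an open problem. We let each Boolean outcome pass through a fixed memoryless channel with finitely many outputs, positive transition probabilities and capacity $C>0$. If the error probability $\delta$ tends to zero and $\log(d/\delta)=o(\log n)$, then on every connected graph the optimal worst-case expected number of tests is**

$$\frac{1+o(1)}{C}\,\log\Bigg[\binom nd+\sum_{|S|<d}\Big(\frac{d-|S|}{\delta}\Big)^{c(S)\,C/K}\Bigg].$$

**Here $c(S)$ is the number of components of $G\setminus S$, and $K$ is the divergence of the output law of a clean pool from that of a pool containing a defective. For all $d\le n/2$ and $\delta\le1/3$ we determine the optimum up to a constant factor. Finally, we show that noise can remove the cost of the graph constraint. If each defective in a pool independently escapes detection with a fixed probability in $(0,1)$, then $O(d\log(n/\delta))$ expected tests suffice on every connected graph, although noiseless testing may need $\Omega(n)$ tests for $d=2$.**

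## I. Introduction

Group testing locates a small set $D$ of defective items in a large population by testing pools of items [2], [3]. In network monitoring the items are routers, and a pool is the set of routers visited by a probe. The population is then the vertex set of a graph $G$, and each query has the form:

"Is any vertex of the connected set $T$ defective?"

Karbasi and Zadimoghaddam [1] identified the two costs of answering this problem adaptively with reliable tests. One is the counting bound of about $d\log_2 n$ tests. The other is $CC(G,d-1)$, the largest number of components left by deleting at most $d-1$ vertices. It arises because a pool that crosses a defective is always positive, so regions separated by defectives must be examined one at a time. Their algorithm pays the sum of the two costs, and their lower bound is the maximum. They close by asking for a treatment of general noise.

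The obvious remedy for noise is to repeat each test and take a majority. This loses a logarithmic factor on the counting term. It also does not tell us how much evidence a component needs, or whether one test can serve both to locate a defective and to certify a component.

We settle these points for memoryless noise. Under the channel assumptions of Section III, our contributions are as follows:

- We express the optimal expected number of tests through a partition function over the vertex sets of size at most $d$. The expression is exact to first order on every connected graph when $\delta\to0$ and $\log(d/\delta)=o(\log n)$. In general it is neither the maximum nor the sum of the two costs.
- For all $d\le n/2$ and $\delta\le 1/3$, we show that the optimum is
$$\Theta\Big(d\log\frac n\delta+\max_{0\le s<d}CC(G,s)\log\frac{d-s}{\delta}\Big).$$
- We also treat binary tests whose probability of being positive grows with the number of defectives in the pool. If that probability strictly increases from zero to one to two defectives, the component term disappears.

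Section II discusses earlier work and Section III fixes the model. Section IV contains the results and their proofs.

## II. Related Work

Non-adaptive testing on graphs was studied by Harvey et al. [4], Cheraghchi et al. [5], and Spang and Wootters [6]. The random-walk designs of [5] tolerate noise, but they need degree conditions and their cost depends on the mixing time. The two-stage designs of Sihag, Tajer and Mitra [7] also depend on the mixing time. We know of no earlier bound for noisy tests that is tight on arbitrary graphs. From [1] we take the recursion that finds a defective, deletes it, and continues in the resulting components.

Two extreme cases are understood for symmetric noise. Without constraints, $(1+o(1))\,d\log(n/d)/C+O(d\log(d/\delta))$ expected tests suffice; see Scarlett [8] and Teo and Scarlett [9], who also obtain explicit second terms. On a star with a defective centre, the leaves can only be tested singly, as in the noisy query model of Feige et al. [10]. In that model, deciding whether at least $k\le n/2$ of $n$ bits are ones takes $(1+o(1))\,n\log(k/\delta)/K$ queries [11], [12]. Our formula yields both leading terms and covers the graphs in between.

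Several of our tools are known. The search routine is the posterior scheme of Horstein [13] and Burnashev and Zigangirov [14], followed by a second search among the queried positions, an idea found in [15], [16]. Pools are certified by Wald's sequential test [17]. The change of measure in Lemma IV.3 is standard; see [8] for its use in group testing. Monotone test functions were studied without constraints in [18], and testing through a defective resembles the subtraction of a hub in compressed sensing on graphs [19].

The main new ingredients are Lemma IV.4, which shows that only $O(d)$ components receive informative tests, and the weights and schedule of Algorithm 2.

## III. Setting and Notation

Let $G=(V,E)$ be a connected graph on $n$ vertices, and let $1\le d\le n/2$. The unknown set $D\subseteq V$ has at most $d$ elements. A *pool* is a nonempty set that induces a connected subgraph. It is *infected* if it meets $D$ and *clean* otherwise. For each pool we fix an ordering of its vertices in which every prefix is connected, such as a breadth-first order.

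We write $c(S)$ for the number of components of $G\setminus S$. As in [1], $CC(G,s)=\max_{|S|\le s}c(S)$.

Given the past, a test returns a sample from $P_0$ if the pool is clean and from $P_1$ if it is infected. These are distinct, known distributions with full support on a finite alphabet. Let $C$ be the capacity of this channel, and put
$$K=\mathrm{KL}(P_0\|P_1),\qquad K'=\mathrm{KL}(P_1\|P_0).$$
Logarithms are natural. Constants in $O(\cdot)$ depend only on the channel, and those in $O_\epsilon(\cdot)$ may also depend on $\epsilon$.

A strategy is adaptive, may be randomized, and makes a random number $\tau$ of tests. It is *$\delta$-correct* if, for every $D$, it outputs $D$ with probability at least $1-\delta$. We denote by $\mathrm{OPT}(G,d,\delta)$ the infimum of $\max_D\mathbb E_D\,\tau$ over such strategies.

The *score* of a repeatedly tested pool is the running sum of $\log(P_0(y)/P_1(y))$ over its outcomes $y$. Its increments are bounded, with mean $K$ if the pool is clean and $-K'$ if it is infected. We use two standard consequences of optional stopping [17].

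- **(F1)** For $t>0$, the score of an infected pool ever reaches $t$ with probability at most $e^{-t}$. The score of a clean pool ever falls to $-t$ with probability at most $e^{-t}$.
- **(F2)** A score moves a distance $t$ in the direction of its drift within $O(t+1)$ expected tests. If clean pools are tested adaptively and the sum of their scores never exceeds a random variable $X$, then they receive at most $\mathbb EX/K$ tests in expectation.

## IV. Main Results

We state the main theorem, prove the lower bound, and then give a matching algorithm.

**Definition IV.1.** *The verification cost of a set $S\subseteq V$ is*
$$v(S)=\frac{c(S)}{K}\log\frac{d-|S|}{\delta}\quad\text{if }|S|<d,\qquad v(S)=0\quad\text{if }|S|=d.$$
*We put*
$$\Phi=\Phi(G,d,\delta)=\frac1C\log\sum_{|S|\le d}e^{Cv(S)}.$$

**Theorem IV.2.** *For every $\epsilon>0$ there are $\delta_0,A>0$, depending only on $\epsilon$ and the channel, such that for every connected graph $G$, every $1\le d\le n/2$ and every $0<\delta\le\delta_0$,*
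$$\big|\mathrm{OPT}(G,d,\delta)-\Phi\big|\le\epsilon\,\Phi+A\,d\log(d/\delta).$$

The definition can be read as a Kraft inequality. A budget of $t$ tests leaves $t-v(S)$ of them for communicating $S$ at rate $C$. Such a code requires $\sum_S e^{-C(t-v(S))}\le1$, that is, $t\ge\Phi$.

From the definition and $\binom nd\ge(n/d)^d$ we obtain
$$v(S)\le\Phi,\qquad CC(G,d-1)\le\frac{K\Phi}{\log(1/\delta)},\qquad d\log(n+1)\le C\Phi+d\log(2d).\tag{1}$$

For the lower bound we may restrict attention to strategies with finite expected length. The first lemma bounds the evidence needed to exclude a nearby defective set.

**Lemma IV.3.** *Let $0<\epsilon<1$, let $\delta$ be small enough in terms of $\epsilon$, and fix a $\delta$-correct strategy. Let $D\subset D'$ be a random pair of sets of size at most $d$. Suppose that the strategy, run on $D'$, outputs $D$ with probability at most $\gamma\le\delta$, averaged over the pair. Then, when it is run on $D$, with probability at least $1-\epsilon$ it makes at least $(1-\epsilon)\log(1/\gamma)/K$ tests that meet exactly one of $D,D'$. If instead $D'\subset D$, the same holds with $K'$ in place of $K$.*

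*Proof:* Put $\lambda=\log(1/\gamma)$, and let $W$ be the log-likelihood ratio of the transcript under $D$ against $D'$. Only tests that meet exactly one of the two sets contribute to $W$. Under $D$, their contributions are successive terms of a bounded i.i.d. sequence with mean $K$, or $K'$ in the second case.

By change of measure, the probability under $D$ that the output is $D$ and $W\le(1-\epsilon/2)\lambda$ is at most $e^{(1-\epsilon/2)\lambda}\gamma\le\delta^{\epsilon/2}$. The output differs from $D$ with probability at most $\delta$.

It remains to consider the event that $W>(1-\epsilon/2)\lambda$ although $W$ has fewer terms than claimed. Then one of the first $O(\lambda)$ partial sums exceeds its mean by $\epsilon\lambda/2$. By Kolmogorov's inequality this has probability $O(1/(\epsilon^2\lambda))$. The three bounds sum to at most $\epsilon$ for small $\delta$. ∎

The next lemma allows us to add this cost to the capacity bound. A few components may absorb many informative tests, but the tests inside all the others say almost nothing about $D$. Let $h$ denote binary entropy.

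**Lemma IV.4.** *Let $D$ be any random set of size at most $d$, let $\hat D$ be the output of a strategy, and let $0<\eta\le1/2$. There is a random family $\mathcal E$ of components of $G\setminus D$, with $\mathbb E|\mathcal E|\le d+d/\eta$, for which the following holds. If $N$ counts the tests contained in components of $G\setminus D$ outside $\mathcal E$, then*
$$I(D;\hat D)\le C\,\mathbb E[\tau-N]+\big(h(\eta)+2\eta\big)\,\mathbb E\tau+d\log(1/\eta).$$

*Proof:* We introduce an observer who sees the strategy's random seed and all outcomes. She may also *inspect* a vertex, learning its true state, without affecting the strategy. She maintains a forest $F$ in $G$ and a set $R\subseteq V(F)$ of known defectives, both initially empty.

Suppose that the strategy is about to test $T$. Let $p(T)$ be the probability that $T$ is infected, given everything the observer has seen. As long as $p(T)\ge\eta$ and $T$ misses $V(F)$, she takes the component $Q$ of $G\setminus R$ that contains $T$ and acts as follows.

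(a) If $Q$ misses $V(F)$, she adds one vertex of $T$ to $F$ as a new tree.

(b) Otherwise she takes a shortest path inside $Q$ from $T$ to $V(F)$ and inspects its last vertex $x$. If $x$ is not defective, she adds the path to $F$. If it is, she adds $x$ to $R$.

Both step (a) and a negative inspection end the loop. Hence there are at most $\tau$ negative inspections and at most $d$ positive ones. Let $\mathcal E$ consist of the components of $G\setminus D$ that meet the final forest.

*The size of $\mathcal E$.* A vertex enters $F$ with degree at most two, and its degree grows only after an inspection shows that it is not defective. Thus every defective in $F$ has degree at most two, and deleting it adds at most one component. It follows that $|\mathcal E|$ is at most $d$ plus the number of steps (a).

We claim that every infected set $Q$ used in a step (a) contains a defective that lies in no set used in a later step (a). Until a vertex of $Q$ enters $R$, the set $Q$ remains a component of $G\setminus R$ that meets $F$, so the sets used in the meantime are disjoint from it. If some vertex of $Q$ does enter $R$, the first such vertex proves the claim. Otherwise any defective of $Q$ does.

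Consequently at most $d$ steps (a) use an infected set. Each step (a) does so with conditional probability at least $\eta$, because $T\subseteq Q$. The expected number of steps (a) is therefore at most $d/\eta$.

*The information bound.* We apply the chain rule to the observer's record, which determines $\hat D$. Every test contributes at most $C$, and a test with $p(T)<\eta$ contributes at most $h(\eta)$. A test counted by $N$ misses $V(F)$, so it is made with $p(T)<\eta$. The tests thus contribute at most $C\,\mathbb E[\tau-N]+h(\eta)\,\mathbb E\tau$.

An inspection that is positive with conditional probability $p$ contributes
$$h(p)\le p\log\frac1\eta+(1-p)\log\frac1{1-\eta}\le p\log\frac1\eta+2\eta(1-p).$$
Summing in expectation over all inspections gives at most $d\log(1/\eta)+2\eta\,\mathbb E\tau$. ∎

**Lemma IV.5.** *For $0<\epsilon<1$ and $\delta$ small enough in terms of $\epsilon$,*
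$$\mathrm{OPT}(G,d,\delta)\ge(1-O(\epsilon))\,\Phi-O_\epsilon\big(d\log(d/\delta)\big).$$

*Proof:* Fix a $\delta$-correct strategy. Draw a set $U$ of size at most $d$ with probability $e^{Cv(U)-C\Phi}$. Its entropy is
$$H(U)=C\Phi-C\,\mathbb E\,v(U).$$

Call $U$ *rich* if $|U|<d$ and $c(U)\ge d/\epsilon$. If $U$ is not rich, put $D=U$, and note that $v(U)=O_\epsilon(d\log(d/\delta))$. If $U$ is rich, fix one representative vertex in each component of $G\setminus U$. Let $J$ be a uniformly random set of $j=d-1-|U|$ representatives, and put $D=U\cup J$.

Since $U\subseteq D$, we have $H(D)\ge H(U)-d\log2$. There are at most $(n+1)^d$ possible sets $D$, so Fano's inequality and (1) give
$$I(D;\hat D)\ge(1-\delta)\,C\Phi-C\,\mathbb E\,v(U)-O(d\log(2d)).\tag{2}$$

Condition on a rich $U$. Let $u$ be a uniformly random representative outside $J$, and put $D'=D\cup\{u\}$. Given $D'$, the set $D$ is uniform over $j+1$ distinct wrong answers. Hence Lemma IV.3 applies with $\gamma=\delta/(j+1)$.

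A pool that contains $u$ and misses $D$ lies in the component of $G\setminus U$ represented by $u$, which is also a component of $G\setminus D$. Put
$$t_U=\frac{1-\epsilon}{K}\log\frac{d-|U|}{\delta},$$
and let $Y$ count the components of $G\setminus D$ that contain at least $t_U$ tests. Lemma IV.3 gives
$$\mathbb E[Y\mid U]\ge(1-\epsilon)(c(U)-j)\ge(1-\epsilon)^2c(U).$$

Now apply Lemma IV.4 to the unconditioned law of $D$, choosing $\eta$ so that $h(\eta)+2\eta\le\epsilon C$. For rich $U$ we have $N\ge t_U(Y-|\mathcal E|)$ and $t_U\le\log(d/\delta)/K$. Therefore
$$\mathbb EN\ge(1-\epsilon)^3\,\mathbb E\,v(U)-O_\epsilon\big(d\log(d/\delta)\big).\tag{3}$$
The same lemma gives
$$(1+\epsilon)\,\mathbb E\tau\ge I(D;\hat D)/C+\mathbb EN-O_\epsilon(d).$$
Substituting (2) and (3), and using $v(U)\le\Phi$, completes the proof. ∎

### A. Adaptive Algorithm

Fix $0<\epsilon\le1/2$ and assume $\delta\le1/3$. We first construct a routine that finds one defective at a cost determined by a prescribed weight.

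**Lemma IV.6.** *Let $Q$ be an infected pool, and let $x$ be the first defective in its ordering. Let $w$ be positive weights on $Q$ with sum at most one, and let $0<\beta\le1/2$. There is a procedure $\mathrm{Locate}(Q,w,\beta)$ that returns $x$ with probability at least $1-\beta$ and makes, in expectation, at most*
$$\frac{1+\epsilon}{C}\log\frac1{w(x)}+O_\epsilon\Big(\log\frac1\beta\Big)$$
*tests.*

*Proof:* Identify $Q$ with $\{1,\dots,|Q|\}$. To *query* $i$ is to test the prefix ending at $i$, which is infected exactly when $i\ge x$. Let $\pi\in(0,1)$ be the capacity-achieving probability of an infected input, and put $P=\pi P_1+(1-\pi)P_0$. Then $\mathrm{KL}(P_0\|P)=\mathrm{KL}(P_1\|P)=C$ [20, Theorem 4.5.1].

*The basic scheme.* Cut $[0,1)$ into consecutive intervals $I_i$ with lengths proportional to $w(i)$, and start from the uniform density. At each step, find the point $z$ with mass $\pi$ to its left, and query the index $i$ with $z\in I_i$. On outcome $y$, multiply the density by $P_1(y)/P(y)$ to the left of $z$ and by $P_0(y)/P(y)$ to the right. The total mass remains one.

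If $i\ne x$, then $I_x$ lies to the left of $z$ when the prefix is infected and to the right when it is clean. The logarithm of its mass therefore has a bounded increment of mean $C$. This logarithm starts at $\log w(x)$ or above and is never positive. By optional stopping, the first step $\sigma$ at which $x$ is queried satisfies
$$\mathbb E\sigma\le1+\frac1C\log\frac1{w(x)}.\tag{4}$$

*Stopping.* For $k=1,2,\dots$, pause after step $k^2$. Run a fresh copy of the scheme, with uniform weights on the indices queried so far, for $q_k=\lceil2+(4/C)\log k\rceil$ steps. If $k^2\ge\sigma$, then by (4) and Markov's inequality the copy queries $x$ with probability at least $1/2$.

Next, check each distinct index $i$ queried by the copy. Alternate fresh queries of $i-1$ and $i$, tracking the score of the former and the negated score of the latter. (For $i=1$, track only the latter.) Reject $i$ as soon as a tracked value falls to $-\log4$. Return $i$ as soon as all tracked values are at least $a_k=\log(2k^2q_k/\beta)$.

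If $i\ne x$, one tracked value drifts downward. The check then takes $O(1)$ expected tests and accepts with probability at most $e^{-a_k}$. The total error probability is at most $\sum_kq_ke^{-a_k}\le\beta$. If $i=x$, all tracked values drift upward. The check then accepts with probability at least $1/2$ by (F1), and takes $O(a_k)$ expected tests by Hoeffding's inequality.

Thus every pause with $k^2\ge\sigma$ ends the procedure with conditional probability at least $1/4$. The index $k_1$ of the last pause consequently satisfies $\mathbb Ek_1^2\le\mathbb E\sigma+O(\sqrt{\mathbb E\sigma})$. All pauses together cost $O(\mathbb E[k_1\log(k_1+1)]+\log(1/\beta))$ expected tests. The total is at most $(1+\epsilon)\mathbb E\sigma+O_\epsilon(\log(1/\beta))$, and (4) finishes the proof. ∎

We choose weights that favour sets which are expensive to verify. For $x\notin S$, put
$$Z(S)=\sum_{|U|\le d}e^{Cv(U)}\,n^{-|S\setminus U|},\qquad w_S(x)=\frac{Z(S\cup\{x\})}{(d+1)\,Z(S)}.$$
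Adding $x$ to $S$ leaves the term of $U$ unchanged if $x\in U$, and divides it by $n$ otherwise. Hence $\sum_{x\notin S}w_S(x)\le1$.

Suppose that the elements of $D$ are added to $S$ one at a time, in any order. The product of their weights telescopes, and $Z(\emptyset)=e^{C\Phi}$. For every $U\subseteq D$ we therefore have
$$\sum\log\frac1{w_S(x)}\le C\Phi-Cv(U)+|D\setminus U|\log n+d\log(d+1).\tag{5}$$
The summands are nonnegative, so (5) also bounds every partial sum.

The algorithm maintains a set $S$ of declared defectives and a tree of *cells*, starting from the cell $V$. To *split* a cell $Q$ at $x$ is to make the components of $Q\setminus\{x\}$ its children. The unsplit cells are thus the components of $G\setminus S$. Let $\alpha$ denote the current number of split cells that have no split child. Put
$$m=CC(G,d-1)+d,\qquad\beta=\frac{\delta^2}{3m},\qquad L(r)=\log\frac{6\,r^{1+\epsilon}}{\delta}.$$
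Every cell has a *permanent* score, initially zero, which changes only in step 2 of Algorithm 2.

---

**Algorithm 1** Sweep: looks for an infected cell.

Input: a family of cells with scores, and a level $t$.

1. If every score is at least $t$, return *none*.
2. Test a cell of lowest score and update its score.
3. If that score is now at most $\log\beta$, return the cell. Otherwise go to 1.

---

**Algorithm 2** NoisyFinder: finds the defective set.

1. Set $S\leftarrow\emptyset$ and create the cell $V$.
2. *Global sweep.* Run Sweep on all unsplit cells, with their permanent scores and level $L(d-|S|+\alpha)$. If it returns *none*, output $S$ and stop. Otherwise let $Q$ be the returned cell.
3. Set $x\leftarrow\mathrm{Locate}(Q,w_S,\beta)$ and add $x$ to $S$. If $|S|=d$, output $S$ and stop. Otherwise split $Q$ at $x$, and let $b$ be the number of children. If $b=0$, go to 2.
4. *Local sweep.* Run Sweep on these children, with temporary scores starting at zero and level $m/(b\,\alpha^{1+\epsilon})$. If it returns a cell, call it $Q$ and go to 3. Otherwise go to 2.

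---

The local sweeps follow long chains of nested infected cells cheaply. As a result, the global level need not grow with the length of such chains.

At most $m$ cells are ever created. A *fault* occurs when Sweep returns a clean cell, or when Locate returns anything other than the first defective. In the next two lemmas we fix $D$ and halt the run at its first fault. There are at most $2m$ cell scores and $d$ calls to Locate, so a fault has probability at most $3m\beta=\delta^2$.

Before a fault, the infected cells belong to a tree determined by $D$, which is empty if $D=\emptyset$. Its root is $V$. The children of a node are the infected components left by deleting the node's first defective. This tree has one node for each defective. Let $\alpha_*$ be its number of leaves, and call the corresponding vertices *leaf defectives*. Put
$$r_*=d-|D|+\alpha_*,\qquad L_*=L(r_*).$$

The cells counted by $\alpha$ form an antichain in this tree, so $\alpha\le\alpha_*$. The other $|S|-\alpha$ split cells are internal nodes, so $|S|-\alpha\le|D|-\alpha_*$. Hence every global sweep has level at least $L_*$, with equality when $S=D$.

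**Lemma IV.7.** *Let $\Gamma$ be the largest permanent score ever held by an infected cell, or zero if there is no such cell. For every $t>0$,*
$$\Pr[\Gamma\ge t]\le\min\{d,\,2\alpha_*^{1+\epsilon}\}\,e^{-t}.$$
*In particular, $\Pr[\Gamma\ge L_*]\le\delta/3$, $\ \mathbb E(\Gamma-L_*)^+\le1$, and $\mathbb E\Gamma\le1+\log d$.*

*Proof:* We may assume that $D\ne\emptyset$. Call an infected cell *exposed* once it takes part in a global sweep. Its permanent score is zero at that moment. By (F1), it suffices to bound the expected number of exposed cells. There are clearly at most $d$.

Consider a split that produces $k\ge1$ infected children. At most $k-1$ of them become exposed, unless the local sweep returns *none*. The numbers $k-1$ sum to $\alpha_*-1$ over the internal nodes of the tree. Including the root, this accounts for at most $\alpha_*$ exposed cells.

By (F1) and the inequality $e^{-t}\le1/t$, a local sweep over $b$ children, at least one of them infected, returns *none* with conditional probability at most $b\,\alpha_*^{1+\epsilon}/m$. The values of $b$ sum to at most $m$. These failures therefore add at most $\alpha_*^{1+\epsilon}$ exposed cells in expectation.

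The final assertions follow from $\alpha_*\le r_*$ and integration of the tail bound. ∎

**Lemma IV.8.** *For every $D$, the expected number of tests in the halted run is at most*
$$\Lambda=(1+O(\epsilon))\,\Phi+O_\epsilon\big(m+d\log(d/\delta)\big).$$

*Proof:* Since $d\log(m/d)\le m$, we have $d\log(1/\beta)=O(m+d\log(d/\delta))$. We count four kinds of tests.

*1) Sweep tests on infected cells.* There are at most $d$ such cells, each with at most two scores. By (F2) they receive $O(d\log(1/\beta))$ tests in expectation.

*2) Local tests on clean cells.* Suppose that a local sweep includes an infected cell. By (F1), the maximum of that cell's temporary score has expectation at most one. Since the lowest score is always tested, no clean score exceeds this maximum by more than $O(1)$. By (F2), the clean cells receive $O(b)$ expected tests.

If all the children are clean, then the cell just split is a leaf of the tree. On the $i$-th such occasion we have $\alpha\ge i$, so the expected cost is $O(b+m/i^{1+\epsilon})$. Summing both cases over all local sweeps gives $O_\epsilon(m)$.

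*3) Global tests on clean cells.* While an infected cell remains unsplit, a clean cell is tested only at a score of at most $\Gamma$. Once none remains, the level is $L_*$. Hence every clean permanent score stays below $\max\{\Gamma,L_*\}+O(1)$. We show that there is a set $U\subseteq D$, determined by $D$ and satisfying $|D\setminus U|\le2\epsilon d$, for which the expected number of these tests is at most
$$\frac{1+\epsilon}{1-\epsilon}\,v(U)+O_\epsilon(m).\tag{6}$$

Suppose first that $|D|=d<1/\epsilon$. An infected cell then remains until the algorithm stops. The expected cost is $O(m(1+\mathbb E\Gamma))=O_\epsilon(m)$, and we take $U=D$.

In the other cases we define a set $S_0$. If $|D|<d$, let $S_0=D$. If $|D|=d\ge1/\epsilon$, let $S_0=D\setminus\{x\}$, where the leaf defective $x$ is chosen to maximize $c(D\setminus\{x\})$.

At most $c(S_0)$ clean cells are created. For $|D|<d$, each of them is a component of $G\setminus D$. For $|D|=d$, some leaf defective $x'$ is never used for a split, and each clean cell is a component of $G\setminus(D\setminus\{x'\})$. By (F2) and Lemma IV.7, the expected cost is at most
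$$c(S_0)\,L_*/K+O(m).\tag{7}$$

Let $\alpha_0$ be the number of leaf defectives in $S_0$, so that $r_*=d-|S_0|+\alpha_0$. Splitting at these vertices produces pairwise disjoint families of components of $G\setminus S_0$. Form $U$ by removing from $S_0$ the $\lfloor\epsilon\alpha_0\rfloor$ leaf defectives with the smallest families. Since $d-|S_0|\ge1$, we obtain
$$c(U)\ge(1-\epsilon)\,c(S_0),\qquad d-|U|\ge\max\{d-|S_0|,\ \epsilon\alpha_0\}\ge\frac{\epsilon r_*}{2},$$
and also $|D\setminus U|\le2\epsilon d$. Thus $L_*\le(1+\epsilon)\log((d-|U|)/\delta)+O_\epsilon(1)$, and (7) implies (6).

*4) Tests made by Locate.* Apply Lemma IV.6 to each call, and then use (5) with the set $U$ just chosen. By (1), the expected total is at most
$$(1+\epsilon)\big(\Phi-v(U)+2\epsilon\Phi\big)+O_\epsilon\big(m+d\log(d/\delta)\big).$$

When we add this to (6), the terms in $v(U)$ cancel up to $O(\epsilon)\,v(U)\le O(\epsilon)\,\Phi$. ∎

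*Proof of Theorem IV.2:* The lower bound is Lemma IV.5. For the upper bound, run Algorithm 2 and give up if it would exceed $3\Lambda/\delta$ tests. Faults have probability at most $\delta^2$, so the expected number of tests is at most $(1+3\delta)\Lambda$.

Suppose that there is no fault and $\Gamma<L_*$. Then a global sweep cannot return *none* while an infected cell remains, so the output is $D$ unless we give up. By Lemma IV.7 and Markov's inequality, the error probability is at most $\delta^2+\delta/3+\delta/3\le\delta$.

By (1), the term $O_\epsilon(m)$ in $\Lambda$ is at most $\epsilon\Phi+O_\epsilon(d)$ once $\delta$ is small enough. Rescaling $\epsilon$ completes the proof. ∎

### B. Consequences and Examples

**Corollary IV.9.** *Let $G$ be connected and $1\le d\le n/2$.*

*(i) If $\delta\to0$, and either $\log(d/\delta)=o(\log n)$ or $CC(G,\lfloor d/2\rfloor)/d\to\infty$, then $\mathrm{OPT}=(1+o(1))\,\Phi$.*

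*(ii) For every $0<\delta\le1/3$,*
$$\mathrm{OPT}=\Theta\Big(d\log\frac n\delta+\max_{0\le s<d}CC(G,s)\log\frac{d-s}{\delta}\Big).$$

*Proof:* Either hypothesis in (i) gives $d\log(d/\delta)=o(\Phi)$, so (i) follows from Theorem IV.2.

For (ii), first let $\delta$ be below a small constant. Put $v_*=\max_Sv(S)$. The maximum in the statement equals $Kv_*$, and
$$v_*\le\Phi\le v_*+d\log(n+1)/C.$$
By Theorem IV.2 with $\epsilon=1/2$, it remains to show that $\mathrm{OPT}=\Omega(d\log(n/\delta))$.

Let $D$ be a uniformly random $d$-set, let $x$ be uniform in $D$, and put $D'=D\setminus\{x\}$. Lemma IV.3 applies with $\gamma=\delta/(n-d+1)$. It shows that $x$ is the only defective in $\Omega(\log(n/\delta))$ tests in expectation. These sets of tests are disjoint for the $d$ choices of $x$, which gives the bound.

A constant number of independent runs and a majority vote reduce error $1/3$ to any fixed constant. This extends the result to all $\delta\le1/3$. ∎

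In the following examples $\delta\to0$. On the complete graph and on the path, the optimum is $(1+o(1))\,d\log n/C$ when $\log(d/\delta)=o(\log n)$. On the star with $2\le d=o(n)$, it is $(1+o(1))\,n\log(d/\delta)/K$.

The numbers $CC(G,s)$, $s<d$, do not determine the leading constant. Fix $0<\theta<1$, and build an $n$-vertex graph from a clique by attaching $b=n^{o(1)}$ pendant vertices to each of $\lceil n^\theta\rceil$ clique vertices, called hubs. Let $d\to\infty$ with $\log(d/\delta)=o(\log n)$. Then $CC(G,s)=sb+1$ for $s<d$, whatever the value of $\theta$. Grouping the sets in Definition IV.1 by their number of hubs gives
$$\mathrm{OPT}=(1+o(1))\;d\,\max\Big\{\frac{\log n}{C},\ \ \theta\,\frac{\log n}{C}+\frac bK\log\frac d\delta\Big\}.$$
As $\theta$ runs from $0$ to $1$, this moves from the maximum of the two costs to their sum. The number of ways to break the graph matters, as well as the number of pieces.

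### C. Noise that Depends on the Number of Defectives

We now change the model. A test on $T$ is positive with probability $f(|T\cap D|)$, independently of other tests, where $f$ is known and nondecreasing and $f(0)<f(1)$. If $f$ is constant on the positive integers, the outcome depends only on whether $T$ is infected, as before. Otherwise let $s$ be the least positive integer with $f(s)<f(s+1)$. In this subsection, constants depend only on $f$.

**Theorem IV.10.** *Suppose that $s$ exists. Let $G$ be connected, $s\le d\le n/2$ and $0<\delta\le1/3$. There is a $\delta$-correct strategy, running in expected polynomial time, that makes*
$$O\big(d\log(n/\delta)+CC(G,s-1)\log(1/\delta)\big)$$
*expected tests on every $D$. Every $\delta$-correct strategy makes*
$$\Omega\big(d\log(n/d)+CC(G,s-1)\log(1/\delta)\big)$$
*expected tests on some $D$.*

*Proof:* Let $k\in\{0,s\}$. Since $f(k)<f(k+1)$, repetition decides whether a pool has more than $k$ defectives, with error $\beta$, in $O(\log(1/\beta))$ tests.

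If it does, its $(k+1)$-th defective can be found with error $\beta$ in $O(\log(n/\beta))$ tests. This follows from [16, Theorem 1.1]. Given $M$ coins with nondecreasing biases $p_i$ that cross a fixed level in $(0,1)$, that result uses $O(\log(M/\beta))$ flips to find, with probability $1-\beta$, an interval $[p_i,p_{i+1}]$ meeting a fixed small neighbourhood of the level. We take the prefixes of the pool as coins, simulate the empty prefix, and choose the neighbourhood inside $(f(k),f(k+1))$. Unless stated otherwise, these decisions and searches use $\beta=\delta/n^{c}$ for a sufficiently large constant $c$.

*Phase 1: finding the first $s$ defectives.* Starting from $V$, examine each new cell as follows. Repeatedly decide, with error $1/3$, whether it is infected, and track the number of yes answers minus the number of no answers. Discard the cell if this count falls to $-\log_2(10s/\delta)$. If it reaches $\log_2(20n/\delta)$, search for the first defective, add it to $S$, and split the cell. The phase ends when $|S|=s$. If no cell remains before then, output $S$.

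A clean cell takes $O(\log(s/\delta))$ expected tests and is misjudged with probability at most $\delta/(20n)$. An infected cell takes $O(\log(n/\delta))$ expected tests and is misjudged with probability at most $\delta/(10s)$.

At most $CC(G,s-1)+s\le2n$ cells are examined. Before the first error, at most $s$ of them are infected, and the expected number of infected ones overall is at most $2s$. The phase therefore errs with probability at most $\delta/2$, and its expected cost is
$$O\big(s\log(n/\delta)+CC(G,s-1)\log(s/\delta)\big).\tag{8}$$

*Phase 2: testing through known defectives.* Choose a vertex $x\in S$ that has not been retired. Grow a tree from $x$ until it contains $s$ vertices of $S$, and repeatedly prune its leaves outside $S$. Call the result $X_0$. Deleting $S$ from this tree leaves at most $s-1$ pieces, because each piece is adjacent in the tree to at least two vertices of $S$. If some piece is infected, find a defective in it, add that vertex to $S$, and begin a new round.

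Otherwise $X_0$ contains exactly $s$ defectives. Let $X$ be the union of $X_0$ and all components of $G\setminus S$ adjacent to $x$. Order $X$ so that its prefixes are connected and $X_0$ comes first. If $X$ has more than $s$ defectives, its $(s+1)$-th defective lies outside $S$, and we find it and add it to $S$. If not, all components adjacent to $x$ are clean, and we retire $x$.

Each round takes $O(\log(n/\delta))$ tests and either finds or retires a defective. We allow at most $2d$ rounds, and the phase errs with probability at most $\delta/2$. Since $G$ is connected, every component of $G\setminus S$ is adjacent to $S$. Hence $S=D$ once every vertex of $S$ is retired.

*Lower bound.* Outcomes are binary, so Fano's inequality gives $\Omega(d\log(n/d))-O(1)$ expected tests. Next take a set $S$ attaining $CC(G,s-1)$, a component $Q$ of $G\setminus S$, and a vertex $u\in Q$. As $f(1)=\dots=f(s)$, only pools inside $Q$ can behave differently under $S$ and $S\cup\{u\}$. Each such test contributes bounded divergence, since $0<f(1)<1$. By data processing, the two transcripts have divergence at least $(1-2\delta)\log((1-\delta)/\delta)$. Thus, when $D=S$, every component receives $\Omega(\log(1/\delta))$ expected tests. The two bounds together give the claim. ∎

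Under *dilution* noise, each defective in a pool independently escapes detection with a fixed probability $\rho\in(0,1)$. Then $f(j)=1-\rho^j$ and $s=1$, so $O(d\log(n/\delta))$ expected tests suffice on every connected graph. On a star with $d=2$ and fixed $\delta$, intermittent faults can be found with $O(\log n)$ tests, whereas permanent faults require $\Omega(n)$.

Phase 1 is also useful by itself. For a channel as in Section III, merge the outputs into two classes that still distinguish $P_0$ from $P_1$, and run Phase 1 with $d$ in place of $s$. The constant in (8) does not depend on $s$. By Corollary IV.9, this polynomial-time strategy is order optimal whenever $\delta\le\min\{1/3,1/d\}$.

## V. Conclusion

For the memoryless channels of Section III, we determined the cost of sequential group testing on every connected graph up to a constant factor, and to first order under the hypotheses of Corollary IV.9(i). We also showed that the component term of [1] survives dilution noise on no connected graph.

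Two questions remain open. Our bounds do not give the leading constant when $\Phi=O(d\log(d/\delta))$, as happens on bounded-degree graphs with polynomially many defectives. Also, Algorithm 2 uses $CC(G,d-1)$ and the sums $Z(S)$, and we do not know whether a polynomial-time strategy can attain the same leading constant.
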